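\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Clear}{\mathsf{clear}}
\newcommand{\Add}{\mathsf{add}}
\newcommand{\Mark}{\mathsf{mark}}
\newcommand{\Choose}{\mathsf{choose}}
\newcommand{\Diff}{\mathsf{diff}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\val}{\mathrm{val}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{clm}[theorem]{Claim}

\title{Conditionally Optimal Double-Exponential Bases for Abduction and Circumscription Parameterized by Pathwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lampis, Mengel and Mitsou solved several reasoning problems in time $2^{2^{O(k)}}n$ on instances of treewidth $k$. We sharpen all of these bounds. Assume that satisfiability of Boolean formulas admits no exponential improvement over exhaustive search. Then, for primal pathwidth $k$, the optimal base $c$ of a runtime $c^{2^k}n^{O(1)}$ is $3$ for circumscription and for $\subseteq$-relevance in abduction. It is $2$ for solvability, relevance, necessity and $\subseteq$-necessity in abduction, and for membership in a minimal unsatisfiable subset. Under the same assumption, base $2$ for abduction does not extend to primal treewidth.

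For incidence treewidth $k$ we solve all these problems in time $2^{O(2^k)}n$, which answers a question of the above authors on $\subseteq$-preferences. Skeptical preferred acceptance takes time $2^{O(4^k/\sqrt k)}n$ for treewidth $k$. Both exponents are optimal up to constant factors under the Pathwidth-ETH. Finally, for QBF with a fixed number $r\ge3$ of blocks and primal treewidth $k$, a tower of $r$ twos topped by $k$ suffices as the dependence on $k$. Under the Pathwidth-ETH, one topped by $k-1-\eps$ does not.
\end{abstract}

\section{Introduction}

Many problems of automated reasoning lie on the second level of the polynomial hierarchy but become easy on tree-like instances. Courcelle's Theorem explains why, but says little about the cost as a function of the treewidth $k$. Lampis, Mengel and Mitsou~\cite{LMM} obtained explicit bounds by reducing to quantified Boolean formulas (QBF) and applying an algorithm of Chen~\cite{Chen}. They proved upper bounds $2^{2^{O(k)}}n$ for abstract argumentation, abduction, circumscription and minimal unsatisfiable subsets (MUS), and they excluded a dependence $2^{2^{o(k)}}$ under the Exponential Time Hypothesis (ETH). For abduction with $\subseteq$-preferences their bound is triple-exponential, and they asked whether two exponentials suffice.

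Such bounds leave much undecided, since the unspecified constant sits on top of the tower. Already an \emph{additive} change of $k$ by one squares the function $2^{2^k}$. Later work fixed the height of the tower for QBF with any number of blocks~\cite{FHP} and related the cost of Courcelle's Theorem to the quantifier structure~\cite{LPSXZ}. To our knowledge, it has not determined the base $c$ of a runtime $c^{2^k}$ for any of the above reasoning problems. Moreover, preprints of October 2026 refute ETH and its strong version; see the accounts in~\cite{KPSXZ,LV}. The lower bounds therefore also need other assumptions.

In this paper we give algorithms and reductions that lose nothing in the width. Our lower bounds use two hypotheses that are not known to fail, the Formula-SETH and the Pathwidth-ETH, both stated in Section~\ref{sec:hyp}.

\paragraph{Our Contributions.}
The \emph{optimal base} of a problem is the infimum of all $c$ for which it can be solved in time $c^{2^k}n^{O(1)}$. Our main result determines this number for primal pathwidth $k$. The upper bounds below are unconditional, and their optimality assumes the Formula-SETH.

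\begin{center}
\begin{tabular}{llcc}
\hline
Problem & Runtime & Optimal base & Theorems\\
\hline
Abduction: solvability, relevance, & $(2+\eps)^{2^k}n^{O(1/\eps)}$ & $2$ & \ref{thm:abdup}, \ref{thm:abdlow}\\
\quad necessity, $\subseteq$-necessity & & &\\
Abduction: $\subseteq$-relevance & $3^{2^k}2^{O(k)}n$ & $3$ & \ref{thm:prefup}, \ref{thm:preflow}\\
Circumscription & $3^{2^k}2^{O(k)}n$ & $3$ & \ref{thm:circup}, \ref{thm:circlow}\\
MUS membership & $2^{2^k}2^{O(k)}n$ & $2$ & \ref{thm:musup}, \ref{thm:muslow}\\
\hline
\end{tabular}
\end{center}

The first row is the least expected. Dynamic programming for abduction uses tables with $2^k$ three-valued entries, but we show that along a path decomposition only $(2+\eps)^{2^k}n^{O(1/\eps)}$ tables occur. Under the Formula-SETH, no algorithm achieves a base below $3$ once we ask for relevance to a \emph{minimal} solution, or once we replace pathwidth by primal treewidth.

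For incidence treewidth, the parameter of~\cite{LMM}, we solve all problems in the table in time $2^{O(2^k)}n$. This answers the question on $\subseteq$-preferences. For skeptical acceptance in frameworks of treewidth $k$ we obtain $2^{O(4^k/\sqrt k)}n$ (Theorem~\ref{thm:argup}). Under the Pathwidth-ETH, neither $O$ can be replaced by $o$. We do not determine exact bases for treewidth.

The method extends to higher levels. For QBF with $r\ge3$ blocks and primal treewidth $k$, the results of~\cite{Chen,FHP} put $\Theta(k)$ on top of a tower of $r$ twos, assuming ETH. We show that $k$ suffices and that, under the Pathwidth-ETH, $k-1-\eps$ does not (Theorem~\ref{thm:rqbf}).

Several ingredients come from earlier work. Dynamic programming with sets of counter-witnesses is standard~\cite{Chen,DPW,GPW,JPRW}, and so is pruning to antichains~\cite{DDHR}. Using $k$ innermost variables to address $2^k$ objects underlies~\cite{LM,FHP}. Encoding bits in blocks to match a base is from~\cite{LMS}. The two-valued programs of Section~\ref{sec:prog} are a form of the subset construction for automata, for which conditional lower bounds appear in~\cite{BMO}.

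\section{Preliminaries}

Each reasoning problem is defined in its own section. We write $n$ for the input size, and logarithms are binary.

\subsection{Treewidth}

A \emph{tree decomposition} of a graph assigns a \emph{bag} of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{width} is the largest bag size minus one. \emph{Treewidth} is the least possible width, and \emph{pathwidth} is the least width when the tree is a path. Optimal decompositions of either kind can be found in time $2^{\poly(k)}n$~\cite{Bod,BK}, which all our runtimes absorb. Our lower bounds hold even if a decomposition is supplied.

A \emph{part} of a graph $G$ is a subgraph whose vertices are divided into \emph{open} and \emph{closed} ones and which contains all edges of $G$ at its closed vertices. We use four operations on parts:
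\begin{itemize}
\item opening a new isolated vertex;
\item adding an edge between open vertices;
\item closing a vertex;
\item joining two parts that have the same open vertices and share no others.
\end{itemize}
By the usual normalization, a tree decomposition of width $k$ lets us build $G$, with all vertices closed, from empty parts by $\poly(k)n$ operations. No part then has more than $k+1$ open vertices.

\subsection{CNF formulas}

In the \emph{primal graph} of a CNF formula, two variables are adjacent if they share a clause. The \emph{incidence graph} connects each clause to its variables. Variables that occur in no clause are isolated vertices. Primal treewidth $k$ implies incidence treewidth at most $k+1$. For an assignment $b$ and a clause $C$, we write $b(C)$ for the truth value of $C$.

\begin{lemma}\label{lem:rounds}
From a path decomposition of width $k$ of the primal graph one can compute an order $v_1,v_2,\dots$ of the variables and sets $B_0=\emptyset,B_1,\dots$ of size at most $k$ with the following property. The set $B_i$ arises from $B_{i-1}\cup\{v_i\}$ by dropping at most one variable, and this variable shares no clause with any $v_j$, $j>i$.
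\end{lemma}
\begin{proof}
Order the variables by their first bags. Those among $v_1,\dots,v_i$ that share a clause with some $v_j$, $j>i$, all lie in the first bag of $v_{i+1}$. So there are at most $k$ of them. Whenever $B_{i-1}\cup\{v_i\}$ has $k+1$ elements, drop one of the others.
\end{proof}

A clause belongs to \emph{round} $i$ if its last variable is $v_i$; an empty clause belongs to round $1$. The variables of a clause of round $i$ lie in $B_{i-1}\cup\{v_i\}$.

\subsection{Hypotheses}\label{sec:hyp}

The \emph{Formula-SETH} states that for no $\eps>0$ can satisfiability of Boolean formulas with $v$ variables be decided in time $2^{(1-\eps)v}n^{O(1)}$. It follows from the same statement for CNF formulas with clauses of unbounded size, which the recent refutations leave open~\cite{KPSXZ}.

The \emph{Pathwidth-ETH} of Lampis and Vasilakis~\cite{LV} states that 3SAT cannot be decided in time $2^{o(w)}n^{O(1)}$, given a primal path decomposition of width $w$. They show that it follows from $\mathsf{FPT}\ne\mathsf{W}[1]$. As in their paper, little-$o$ bounds are understood to be effective.

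By Barrington's Theorem~\cite{Bar}, a formula with $v$ variables can be balanced and turned into a branching program of width $5$ in polynomial time. Describe the state in each layer by three new variables. This gives an equisatisfiable CNF formula with a primal path decomposition whose bags have size at most $v+6$. This use of the theorem appears in~\cite{Lam}.

\section{$2$-QBF with Marks}

For $c\in\{2,3\}$ let $K_c=\{0,\dots,c-1\}$ and $\top=c-1$. The product $x\otimes y=\min(xy,2)$ is associative and commutative, and it distributes over $\max$. We read $0$ as \emph{forbidden}, $1$ as \emph{allowed}, and $2$ as allowed and \emph{marked}. A product is thus $2$ exactly if no factor is forbidden and some factor is marked. We set $\max\emptyset=0$ and $\min\emptyset=\top$.

\subsection{An algorithm}

A \emph{$c$-instance} consists of a CNF formula, a threshold $\theta\in\{1,2\}$, and functions $f_u:\{0,1\}^3\to K_3$ and $g_u:\{0,1\}^3\times\{0,1\}\to K_c$ for each vertex $u$ of the incidence graph. It is \emph{positive} if there is a triple $a=(a_1,a_2,a_3)$ of assignments such that
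\[
\bigotimes_u f_u(a(u))\ge\theta
\qquad\text{and}\qquad
\bigotimes_u g_u(a(u),b(u))<\top\ \text{ for all assignments } b.
\]
We specify $f$ and $g$ by what they forbid and what they mark. Forbidding takes precedence, and all other values are $1$.

\begin{proposition}\label{prop:dp}
A $c$-instance can be decided in time $2^{O(2^k)}n$ for incidence treewidth $k$, and in time $c^{2^k}2^{O(k)}n$ for primal pathwidth $k$.
\end{proposition}
\begin{proof}
Consider a part of the incidence graph with open set $B$, and evaluate its clauses using only the literals whose edges are present. The \emph{state} of a triple $a$ on this part consists of the values $a(u)$ for $u\in B$, the product of $f_u(a(u))$ over the closed $u$, and the table
\[
\tau(\beta)=\max\Big\{\bigotimes_{u\text{ closed}}g_u(a(u),b(u)) \;\Big|\; b(u)=\beta(u)\text{ for all }u\in B\Big\},\qquad \beta\in\{0,1\}^B.
\]
There are at most $3\cdot8^{|B|}c^{2^{|B|}}$ states. The four operations act on them as follows.
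\begin{itemize}
\item Opening a variable branches over its eight values under $a$ and duplicates the table. A newly opened clause has value $0$, so the entries that give it value $1$ are $0$.
\item Adding an edge replaces the value of the clause by its disjunction with the literal, both in $a$ and in each $\beta$. Entries with the same image are merged by $\max$.
\item Closing $u$ multiplies the product by $f_u(a(u))$ and gives the table $\beta\mapsto\max_j\tau(\beta,j)\otimes g_u(a(u),j)$.
\item A join combines two states that agree on the open variables. Clause values are combined by $\lor$ and the products by $\otimes$. The new entry at $\beta$ is the maximum of $\tau_1(\beta_1)\otimes\tau_2(\beta_2)$ over all $\beta_1,\beta_2$ that equal $\beta$ on variables and have disjunction $\beta$ on clauses.
\end{itemize}
Each update takes time $2^{O(|B|)}$. We compute the set of attained states for every part and read off the answer at the end. Trying all pairs at joins gives the first bound.

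For the second bound, follow Lemma~\ref{lem:rounds}. In round $i$, open $v_i$, then open, connect and close the clauses of the round one at a time, and finally close the dropped variable. Between rounds at most $k$ vertices are open, so there are at most $3\cdot 8^kc^{2^k}$ states. Each has at most eight successors during a round. Duplicates are removed with a trie.
\end{proof}

\subsection{Programs}\label{sec:prog}

For the lower bounds we use a table as the memory of a machine. A \emph{program} over $K_c$ is a sequence of instructions acting on \emph{cells}. Each cell holds an element of $K_c$, initially $1$. For distinct cells $p,q$ the instructions are:
\begin{itemize}
\item $\Clear(p)$, which sets $p\gets0$;
\item $\Add(p,q)$, which sets $p\gets\max(p,q)$;
\item $\Mark(p)$, which sets $p\gets2\otimes p$ and is available only for $c=3$;
\item $\Choose_x(p,q)$, which clears $p$ if $x=0$ and clears $q$ if $x=1$.
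\end{itemize}
Each $\Choose$ has its own Boolean \emph{choice variable} $x$. One cell $e$ is the output. An assignment to the choice variables is \emph{safe} if $e<\top$ at the end.

For fixed choices all instructions are monotone, so a program can only enforce upper bounds on its memory. We therefore store data as words of an antichain in the coordinatewise order, where an upper bound identifies the word.

\begin{lemma}\label{lem:sim}
There is a constant $\gamma$ such that the following holds. Suppose we are given a CNF formula $\phi$, a primal path decomposition with bags of size at most $m\kappa$, and an antichain $\{\alpha^\sigma\mid\sigma\in\{0,1\}^\kappa\}$ of $2^\kappa$ words in $K_c^\ell$. In time $\poly(|\phi|,m,\ell,2^\kappa)$ one can construct a program over $K_c$ with $m\ell+\gamma$ cells whose choice variables include the variables of $\phi$. An assignment satisfies $\phi$ if and only if it has a safe extension.
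\end{lemma}
\begin{proof}
At first we also allow the instruction $p\gets\min(p,q)$. A cell can be copied by $\Clear$ and $\Add$, and one cell that is never changed provides all constants. So constantly many scratch cells suffice to evaluate any expression of bounded depth built from $\top\otimes(\cdot)$ and from minima and maxima of any arity. To \emph{read} a variable $x$ into cells $(u,\bar u)$, set both to $\top$ and execute $\Choose_x(u,\bar u)$. The result is $(\top,0)$ if $x=1$ and $(0,\top)$ otherwise.

The memory has $m$ blocks. Block $i$ consists of cells $p_{i,1},\dots,p_{i,\ell}$ and always holds some word $\alpha^\sigma$. We call $\sigma$ its \emph{content} and the $\kappa$ positions of $\sigma$ its \emph{slots}. We start with $e\gets0$ and all contents zero. The expression
\[
\Diff(i,\sigma)=\max\big(\{\top\otimes p_{i,j}\mid\alpha^\sigma_j=0\}\cup\{p_{i,j}\mid0<\alpha^\sigma_j<\top\}\big)
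\]
equals $\top$ exactly if $p_{i,j}>\alpha_j^\sigma$ for some $j$. By the antichain property, this happens exactly if the content of block $i$ is not $\sigma$.

Scan the bags in order. Each new variable $x$ gets a slot not used by another variable of the current bag, say in block $i$. Read $x$ into $(v,\bar v)$ and set $t\gets\top$. Then treat every $\sigma\in\{0,1\}^\kappa$ in turn. Let $\sigma_0$ and $\sigma_1$ be $\sigma$ with the slot of $x$ set to $0$ and $1$. Read a fresh variable $y_\sigma$ into $(u,\bar u)$ and execute
\begin{align*}
e&\gets\max\big(e,\min(u,\Diff(i,\sigma))\big),\qquad t\gets\min(t,\bar u),\\
p_{i,j}&\gets\max\big(\min(\bar u,p_{i,j}),\ \min(u,\bar v,\alpha_j^{\sigma_0}),\ \min(u,v,\alpha_j^{\sigma_1})\big)\qquad(1\le j\le\ell).
\end{align*}
After the last $\sigma$, set $e\gets\max(e,t)$. This procedure avoids raising $e$ to $\top$ exactly if some $y_\sigma$ is true and every true $y_\sigma$ names the content of the block at that moment. In that case it writes $x$ into its slot and preserves all other slots. Such a choice always exists: make only the variable of the original content true.

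Once the variables of a bag are stored, execute for each clause $C$ within that bag
\[
e\gets\max\big(e,\min_{(i,\sigma)}\Diff(i,\sigma)\big),
\]
where $(i,\sigma)$ ranges over the pairs for which content $\sigma$ in block $i$ makes a literal of $C$ true. The minimum is $\top$ exactly if $C$ is false. Since these updates never decrease $e$, the extended program has the required property.

It remains to remove $p\gets\min(p,q)$. Copy $q$ to a spare cell $q'$ and execute $\Choose_y(p,q')$ and $\Add(p,q')$ with a fresh $y$. This leaves in $p$ the old value of $p$ or that of $q$, as selected by $y$. By monotonicity, whatever the new variables are, every original cell is at least as large as at the same point of the extended program. Always selecting the smaller value gives equality. So the same assignments have safe extensions.
\end{proof}

Call a problem \emph{$c$-hard} for a width measure if there is a reduction of the following kind. Given a program over $K_c$ of length $n$ with $2^k-2$ cells, it produces in time $\poly(n,2^k)$ an instance with a decomposition of width at most $k$. The answer to this instance tells whether the program has a safe assignment.

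\begin{corollary}\label{cor:hard}
\begin{itemize}
\item[a)] Under the Pathwidth-ETH, the existence of a safe assignment for programs over $K_c$ with $N$ cells cannot be decided in time $2^{o(N)}n^{O(1)}$. In particular, no $c$-hard problem can be solved in time $2^{o(2^k)}n^{O(1)}$.
\item[b)] Under the Formula-SETH, no $c$-hard problem can be solved in time $(c-\eps)^{2^k}n^{O(1)}$ for any $\eps>0$.
\end{itemize}
\end{corollary}
\begin{proof}
a) Apply Lemma~\ref{lem:sim} with $\kappa=1$ and the antichain $\{01,10\}$. Bags of size $w$ give $N=2w+\gamma$ cells, which can be padded to $2^k-2=O(N)$ cells.

b) Suppose that time $c^{(1-3\delta)2^k}n^{O(1)}$ is possible for a small $\delta>0$. Take $\ell=k$. The words of $K_c^k$ with the most frequent coordinate sum form an antichain of size at least $c^k/(2k+1)$. So we can take $\kappa=k\log c-O(\log k)$ and $m=\lfloor(2^k-2-\gamma)/k\rfloor$, which gives $m\kappa=(1-o(1))2^k\log c$.

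Let $v_k=\lfloor(1-\delta)2^k\log c\rfloor$. For large $k$ we have $v_k+6\le m\kappa$. By Section~\ref{sec:hyp}, Lemma~\ref{lem:sim} and $1-3\delta<(1-\delta)^2$, formulas with $v_k$ variables can then be decided in time $2^{(1-\delta)v_k}n^{O(1)}$. Given a formula with a large number $v$ of variables, choose the largest $v_k\le v$, so that $v_k\ge v/3$. Branching on $v-v_k$ variables decides the formula in time $2^{(1-\delta/3)v}n^{O(1)}$.
\end{proof}

A problem that is $c$-hard for primal pathwidth also inherits the bound in a) for incidence treewidth, as the latter is larger by at most one.

\subsection{From programs to formulas}

For a literal $\lambda$, let $\Clear_\lambda(p)$ clear $p$ if $\lambda$ is true. Then $\Choose_x(p,q)$ is $\Clear_{\neg x}(p)$ followed by $\Clear_x(q)$. A \emph{generalized program} may use conditional clears freely, provided that those with the same variable are consecutive.

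\begin{lemma}\label{lem:real}
Consider a generalized program of length $n$ with cell set $\{0,1\}^k$ and variable set $U$. In time $\poly(n,2^k)$ one can construct a CNF formula $T$ on disjoint sets $U,Z,D$ and a primal path decomposition of width at most $k$ whose last bag is a tuple $z$ of $k$ variables from $Z$. For every assignment $\xi$ to $U$ and every cell $p$, the final value of $p$ is
\begin{itemize}
\item at least $1$ if and only if $T$ has a model that extends $\xi$ and has $z=p$;
\item equal to $2$ if and only if some such model falsifies a variable of $D$.
\end{itemize}
If all conditions are positive literals, the variables of $U$ occur only negatively in $T$.
\end{lemma}
\begin{proof}
Start with a tuple $z$ and no clauses, and maintain the two equivalences after each instruction. Note that $z\ne p$ is a clause. For $\Clear(p)$ add this clause, and for $\Clear_\lambda(p)$ add $\neg\lambda\lor(z\ne p)$. For $\Mark(p)$ add $d\leftrightarrow(z\ne p)$ with a fresh $d\in D$.

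Suppose that $p$ and $q$ differ only in coordinate $i$. For $\Add(p,q)$, take a fresh $z_i'\in Z$, add the constraint $(z_i'=z_i)\lor(z=q)$, and replace $z_i$ by $z_i'$ in the tuple. Using the constraint $(z_i'\ne z_i)\leftrightarrow(z\in\{p,q\})$ instead exchanges the values of $p$ and $q$. For general $p$ and $q$, move the value of $q$ by exchanges along a shortest path of the hypercube to a neighbor of $p$, add it to $p$, and undo the exchanges.

Each constraint involves the current tuple and at most one more variable, so it needs at most $2^{k+1}$ clauses. These variable sets, taken in order and followed by the final tuple, form the path decomposition.
\end{proof}

Given a program $\Pi$ over $K_c$ with $2^k-2$ cells, add two cells $o,o'$, and at the end clear all cells except $e$ and $o$. Let $T_\Pi$ be the resulting formula and $C_o$ the clause $z\ne o$. This clause lies in the last bag. As $o$ keeps the value $1$, every $\xi$ has the following properties.
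\begin{itemize}
\item[(R1)] Some model of $T_\Pi$ extends $\xi$ and falsifies $C_o$. Every such model makes all of $D$ true.
\item[(R2)] For $c=2$, $\xi$ is safe if and only if no model of $T_\Pi\land C_o$ extends it.
\item[(R3)] For $c=3$, $\xi$ is safe if and only if every model of $T_\Pi$ extending it makes all of $D$ true.
\end{itemize}

\section{Abstract Argumentation}

An \emph{argumentation framework}~\cite{Dung} is a directed graph whose vertices are \emph{arguments} and whose arcs are \emph{attacks}. Its width is that of the underlying graph. A set $S$ of arguments is \emph{admissible} if it contains no attack and attacks every argument that attacks it. The maximal admissible sets are called \emph{preferred}. A set $W$ is \emph{skeptically accepted} if it is contained in every preferred set.

Dvo\v{r}\'ak, Pichler and Woltran~\cite{DPW} decide this problem with sets of four-valued labelings of a bag, which gives time $2^{O(4^k)}n$. We order their labels. Let $L=\{\In,0,1,2\}$, where $0<1<2$ and $\In$ is incomparable to the rest.

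\begin{theorem}\label{thm:argup}
Skeptical acceptance in frameworks of treewidth $k\ge1$ can be decided in time $2^{O(4^k/\sqrt k)}n$.
\end{theorem}
\begin{proof}
The set $W$ is not accepted exactly if there is an admissible $S$ such that $S\cup W$ has no admissible superset. In a part with open set $B$, call a set \emph{locally admissible} if it contains no attack and attacks all its closed attackers. Its \emph{profile} in $L^B$ labels its members with $\In$. Any other argument gets $2$ if the set attacks it, $0$ if it attacks the set without being attacked by it, and $1$ otherwise.

The operations on parts act on profiles. A newly opened argument gets $\In$ or $1$. Adding an attack $(u,v)$ fails if both ends are $\In$. Otherwise it sets $v$ to $2$ if $u$ is $\In$, and it changes $u$ from $1$ to $0$ if $v$ is $\In$. Closing an argument fails if its label is $0$. A join fails unless the labels $\In$ agree. It combines other labels to $2$ if one of them is $2$, and to their minimum otherwise. All these maps are monotone: if one succeeds on some input, it succeeds on every larger input, with a result at least as large.

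The \emph{state} of a locally admissible $S$ consists of its profile and a down-set of $L^B$. This down-set is generated by the profiles of the locally admissible sets that contain $S$ and all members of $W$ in the part. By monotonicity, the new down-set is generated by the image of the old down-set, or of the two old down-sets at a join. Here a newly opened argument is restricted to $\In$ if it lies in $S\cup W$. So we can compute all attained states, spending $2^{O(k)}$ time per state or pair of states. At the end, $W$ is not accepted exactly if some state has an empty down-set.

It remains to count the down-sets of $L^w$ for $w=k+1$. This poset is a disjoint union of $\binom wj$ copies of $\{0,1,2\}^j$ for $0\le j\le w$. By Noel, Scott and Sudakov~\cite[Theorem 1.7]{NSS}, $\{0,1,2\}^j$ has $2^{(1+o(1))\mu_j}$ antichains, and hence as many down-sets, where $\mu_j=O(3^j/\sqrt{j+1})$ is the size of its middle layer. The theorem follows since, by Cauchy--Schwarz,
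\[
\sum_j\binom wj\frac{3^j}{\sqrt{j+1}}\le\Big(4^w\sum_j\binom wj\frac{3^j}{j+1}\Big)^{1/2}\le\Big(\frac{4^{2w+1}}{3(w+1)}\Big)^{1/2}=O(4^k/\sqrt k).\qedhere
\]
\end{proof}

The factor $\sqrt k$ is all that can be saved.

\begin{theorem}\label{thm:arglow}
Under the Pathwidth-ETH, skeptical acceptance of a single argument cannot be decided in time $2^{o(4^k/\sqrt k)}n^{O(1)}$, even if $k$ is the pathwidth.
\end{theorem}
\begin{proof}
Take a program over $K_2$ with $N$ cells, and let $w$ be least with $\binom{2w}w\ge N$. Give $\In$ rank $1$ and $j\in\{0,1,2\}$ rank $j$. Since $1+2x+x^2=(1+x)^2$, exactly $\binom{2w}w$ words of $L^w$ have total rank $w$. Name the cells by such words. After prepending $\Add(p,p_0)$ for all $p\ne p_0$, we may assume that initially only one cell $p_0$ holds $1$. Write each $\Choose$ as two conditional clears, and let $m$ be the number of instructions.

Given $\xi$, instruction $t$ defines a relation $R_t$ on $L^w$. It is the identity, with $(q,p)$ added for $\Add(p,q)$, and with $(p,p)$ removed if the instruction clears $p$. The assignment $\xi$ is unsafe exactly if a walk through $R_1,\dots,R_m$ leads from $p_0$ to $e$. Equivalently, there are pairs
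\begin{equation}\label{eq:walk}
(\alpha_t,\beta_t)\in R_t\quad\text{with}\quad\alpha_1=p_0,\quad\beta_m=e,\quad\alpha_{t+1}\le\beta_t\ \ (t<m).
\end{equation}
Indeed, each $R_t$ preserves rank and $p_0,e$ have equal rank, so none of the inequalities can be strict.

We describe these pairs by variables $Y_{t,i}$, for $t\le m$ and $i\le w$, with domains of constant size. A value of $Y_{t,i}$ lists $\alpha_t(i)$, $\beta_t(i)$ and flags. The flags tell whether $\alpha_t=\beta_t$, $\beta_t=p$ and $\alpha_t=q$ hold on the first $i$ coordinates, where $p$ and possibly $q$ are the cells of instruction $t$. Domain restrictions and binary constraints between $Y_{t,i-1}$ and $Y_{t,i}$ enforce correct flags. They also enforce all of~\eqref{eq:walk}, except for the inequalities and the removal of $(p,p)$ by conditional clears.

The framework has a goal $a^*$, two mutually attacking arguments $x,\neg x$ for each choice variable, and an argument for each value of each $Y_{t,i}$. To say that an argument $a$ \emph{requires} a set $A$ means that we add a self-attacking argument which attacks $a$ and is attacked by the members of $A$. Its only effect is that admissible sets containing $a$ must meet $A$.
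\begin{enumerate}
\item Two values attack each other if they belong to the same variable or violate a binary constraint.
\item For each $Y_{t,i}$, the goal requires the set of its values. Each value requires $\{a^*\}$.
\item If instruction $t$ is $\Clear_\lambda(p)$, the values of $Y_{t,w}$ with the flag $\beta_t=p$ require $\{\neg\lambda\}$.
\item For $t<m$ and $i\le w$ there is a \emph{port} $\pi=\pi_{t,i}$. Its \emph{left} values are those of $Y_{t,i}$, with \emph{letter} $\beta_t(i)$. Its \emph{right} values are those of $Y_{t+1,i}$, with letter $\alpha_{t+1}(i)$. On each side, the values with letter $\In$ require $\{\pi\}$, and $\pi$ requires the set of these values. The port is attacked by left values with letter $2$ and right values with letter $0$. It attacks left values with letter $0$ and right values with letter $2$.
\end{enumerate}

Let $S$ be admissible and contain $a^*$ and the true literals of $\xi$. It selects one value per variable and respects the binary constraints and the conditional clears. At a port, one selected letter is $\In$ exactly if the other is. A left $0$ can be defended against the port only by a right $0$, and a right $2$ only by a left $2$. So the right letter is at most the left letter, and~\eqref{eq:walk} holds.

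Conversely, given~\eqref{eq:walk}, take $a^*$, the true literals, the corresponding values, and the ports with letters $\In$. This set contains no attack and meets all requirements. It attacks all other literals and values. By the inequalities, it also attacks every port that attacks it. So it is admissible.

Thus, if $\xi$ is safe, a preferred set containing its true literals omits $a^*$. On the other hand, an admissible set without $a^*$ contains no value, hence no port, hence only literals. If no $\xi$ is safe, such a set extends to an admissible set with $a^*$ and is not preferred. So $a^*$ is skeptically accepted exactly if there is no safe assignment.

For the path decomposition, take one bag for each $(t,i)$ in lexicographic order. It contains the ports $\pi_{t,j}$ with $j\le i$ and $\pi_{t-1,j}$ with $j\ge i$. It also contains $O(1)$ further arguments: $a^*$, the values of $Y_{t,i-1}$ and $Y_{t,i}$, both literals of the variable of instruction $t$ if it has one, and the self-attacking arguments of the requirements concerning $Y_{t,i}$. The width is $k=w+O(1)$, so $4^k/\sqrt k=O(N)$, and Corollary~\ref{cor:hard}~a) applies.
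\end{proof}

\section{Abduction}

An abduction instance $(V,H,M,T)$ consists of a CNF formula $T$ on variables $V$, \emph{hypotheses} $H\subseteq V$ and \emph{manifestations} $M\subseteq V$. Its width is that of $T$. Sets of variables are read as conjunctions. A set $S\subseteq H$ is a \emph{solution} if $T\land S$ is satisfiable and entails $M$. \emph{Solvability} asks whether a solution exists. \emph{Relevance} and \emph{necessity} ask whether a given $h\in H$ lies in some solution and in every solution, respectively. These problems were classified in~\cite{EG95}, and algorithms with runtime $2^{2^{O(k)}}n$ appear in~\cite{GPW,LMM}.

\begin{theorem}\label{thm:abdup}
Solvability, relevance and necessity can be decided
\begin{itemize}
\item[a)] in time $2^{O(2^k)}n$ for incidence treewidth $k$;
\item[b)] in time $2^{(1+1/\rho)2^k}2^{O(k)}n^{\rho+4}$ for primal pathwidth $k$ and every fixed integer $\rho\ge1$.
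\end{itemize}
\end{theorem}
\begin{proof}
A hypothesis $h$ is relevant exactly if $(V,H,M,T\land h)$ is solvable. It is necessary exactly if $(V,H\setminus\{h\},M,T)$ is not solvable. So we consider only solvability.

a) We use a $3$-instance on $T$ with $\theta=1$. Let $S=\{v\in H\mid a_1(v)=1\}$. The functions $f$ forbid that $a_2$ falsifies a clause or a member of $S$. The functions $g$ forbid the same for $b$ and mark the manifestations that $b$ falsifies. Now apply Proposition~\ref{prop:dp}.

b) For $S\subseteq H$ define weights $\omega_v:\{0,1\}\to K_3$ by
\[
\omega_v(0)=\begin{cases}0&v\in S,\\2&v\in M\setminus S,\\1&\text{otherwise,}\end{cases}
\qquad
\omega_v(1)=\begin{cases}2&v\in H\setminus S,\\1&\text{otherwise,}\end{cases}
\]
and let $\val(S)=\max_{b\models T}\bigotimes_v\omega_v(b(v))$. Then $\val(S)=1$ exactly if $S$ is a solution and no model of $T\land S$ makes a further hypothesis true. Every maximal solution has this property. So it suffices to decide whether $\val(S)=1$ for some $S$.

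We use the rounds of Lemma~\ref{lem:rounds}. A \emph{valid extension} of $\beta\in\{0,1\}^{B_i}$ is an extension $\beta'$ to $B_{i-1}\cup\{v_i\}$ that satisfies the clauses of round $i$. Define tables by $\tau_0=1$ and
\[
\tau_i(\beta)=\max_{\beta'}\ \tau_{i-1}(\beta'|_{B_{i-1}})\otimes\omega_{v_i}(\beta'(v_i)),
\]
where $\beta'$ ranges over the valid extensions of $\beta$. By distributivity, $\val(S)$ is the largest entry of the last table. The table $\tau_i$ depends only on $\tau_{i-1}$ and on whether $v_i\in S$. We can therefore compute, round by round, the set of all tables that arise for some $S$. To bound their number we use two facts.

First, the \emph{support} of $\tau_i$, that is, its set of nonzero positions, depends only on the support of $\tau_{i-1}$ and on whether $v_i\in S$. This is clear from the recurrence. For the second fact, let $v_i\in H$, and let $A_i$ be the set of those $\beta$ that have a valid extension with $v_i$ true. This set does not depend on $S$.

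\begin{clm}\label{clm:side}
If $v_i\in S$, the support of $\tau_i$ lies in $A_i$. If $v_i\in H\setminus S$, then $\tau_i$ has no entry $1$ in $A_i$.
\end{clm}
\begin{proof}
The first statement holds because $\omega_{v_i}(0)=0$. For the second, let $\beta\in A_i$. If $v_i\in B_i$, then $\beta(v_i)=1$, so every term of the maximum has the factor $2$. Otherwise $v_i$ is the dropped variable, so $B_i=B_{i-1}$ and $\tau_i(\beta)=\tau_{i-1}(\beta)\otimes2$.
\end{proof}

Put $N=2^k$. The \emph{level} of a hypothesis $v_i$ is $\lfloor\rho|A_i|/N\rfloor\in\{0,\dots,\rho\}$. A \emph{bottleneck} of $S$ is a pair $i<j$ such that $v_i\in S$, $v_j\in H\setminus S$, and $v_i$ and $v_j$ have the same level. For such a pair, $|A_i|<|A_j|+N/\rho$. If an interval of rounds contains no bottleneck, then on each level the members of $S$ form a suffix of the hypotheses of that level in the interval. So there are at most $(n+1)^{\rho+1}$ possibilities for $S$ on such an interval.

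Fix a round $t$. The sets $S$ without a bottleneck in $[1,t]$ give at most $(n+1)^{\rho+1}$ tables $\tau_t$. For any other $S$, take a bottleneck $(i,j)$ in $[1,t]$ with $i$ as large as possible. Then $[i+1,t]$ contains no bottleneck. We record
\begin{itemize}
\item the pair $(i,j)$ and the restriction of $S$ to the rounds in $[i+1,t]$;
\item the support of $\tau_i$, which by Claim~\ref{clm:side} is a subset of $A_i$;
\item the positions of the entries $1$ of $\tau_j$, which by Claim~\ref{clm:side} avoid $A_j$.
\end{itemize}
The first two items determine the support of $\tau_j$. Together with the third they determine $\tau_j$, and hence $\tau_t$. The last two items have at most $2^{|A_i|+N-|A_j|}\le2^{(1+1/\rho)N}$ possibilities. In total there are at most $(n+1)^{\rho+3}2^{(1+1/\rho)N}$ tables per round. Updating a table costs $2^{O(k)}$ per variable and per clause, which gives the stated runtime.
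\end{proof}

We next show that base $2$ is optimal for pathwidth and out of reach for treewidth. The usual way to simulate a choice variable uses two mutually exclusive hypotheses~\cite{EG95}. Linking them by a clause may raise the pathwidth by one, which we cannot afford. We let one cell enforce the exclusion instead.

Given a program $\Pi$ over $K_c$ with $2^k-2$ cells, define a generalized program $\Pi^*$ with two more cells $o,o'$. It starts with $\Clear(o')$ and then runs $\Pi$, with each $\Choose_x(p,q)$ replaced by
\begin{gather*}
\Add(o',o);\quad\Clear_{x_0}(p);\ \Clear_{x_0}(o);\quad\Clear_{x_1}(q);\ \Clear_{x_1}(o');\\
\Add(o,o');\quad\Clear(o').
\end{gather*}
Finally, it clears all cells except $e$ and $o$. Let $H_0$ be the set of all new variables $x_0,x_1$. For $S\subseteq H_0$, let $e(S)$ and $o(S)$ be the final values when exactly the members of $S$ are true. We have $o(S)=0$ if $S$ contains a pair $x_0,x_1$, and $o(S)=1$ otherwise. Enlarging $S$ cannot increase $e(S)$. If $S$ contains exactly one member of each pair, then $e(S)$ is the corresponding output of $\Pi$. Therefore
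\begin{equation}\label{eq:guard}
\Pi\text{ has a safe assignment}\iff o(S)=1\text{ and }e(S)<\top\text{ for some }S\subseteq H_0.
\end{equation}

To any generalized program with only positive conditions we associate an abduction instance by Lemma~\ref{lem:real}, with $H=U$ and $M=D$. The hypotheses occur only negatively, so a model of $T\land S$ remains one when all hypotheses outside $S$ are made false. Hence
\begin{equation}\label{eq:sol}
S\text{ is a solution}\iff\text{the largest final value of a cell under $S$ is }1.
\end{equation}

\begin{theorem}\label{thm:abdlow}
Solvability, relevance and necessity are $2$-hard for primal pathwidth and $3$-hard for primal treewidth. Under the Formula-SETH, they thus have no algorithm with runtime $(2-\eps)^{2^k}n^{O(1)}$ for the former parameter or $(3-\eps)^{2^k}n^{O(1)}$ for the latter.
\end{theorem}
\begin{proof}
For pathwidth, let $\Pi$ be over $K_2$ and append $\Mark(e)$ to $\Pi^*$. By~\eqref{eq:sol}, $S$ is a solution exactly if $e(S)=0$ and $o(S)=1$. Now use~\eqref{eq:guard}.

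For treewidth, let $\Pi$ be over $K_3$. Add to $T_\Pi$ the constraint $x'\leftrightarrow\neg x$ for each $x\in U$. The new variables $x'$ are leaves of the primal graph, so the treewidth stays at most $k$. Let all $x$ and $x'$ be hypotheses and let $M=D$. By (R1) and (R3), a safe assignment gives a solution. Conversely, let $S$ be a solution, and let $\xi$ be the restriction to $U$ of a model satisfying $S$. Every model extending $\xi$ satisfies $S$ and hence $D$, so $\xi$ is safe.

Finally, a fresh hypothesis that occurs in no clause is relevant exactly if the instance is solvable, and necessary exactly if it is not.
\end{proof}

\subsection{Adding $\subseteq$-Preferences}

The problems \emph{$\subseteq$-relevance} and \emph{$\subseteq$-necessity} take into account only the inclusion-minimal solutions. For both, the bound in~\cite{LMM} is triple-exponential. Every solution contains a minimal one, so $\subseteq$-necessity coincides with necessity, and Theorems~\ref{thm:abdup} and~\ref{thm:abdlow} apply to it.

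For $\subseteq$-relevance, a short argument removes the third exponential. It rests on the monotonicity of solutions noted in~\cite{EG95} and parallels the criterion for MUS membership in~\cite{LMM}. The arXiv source of~\cite{LMM} contains a commented-out, unfinished sketch that aims at a quadratic-time algorithm using the same monotonicity.

\begin{theorem}\label{thm:prefup}
$\subseteq$-Relevance can be decided in time $2^{O(2^k)}n$ for incidence treewidth $k$, and in time $3^{2^k}2^{O(k)}n$ for primal pathwidth $k$.
\end{theorem}
\begin{proof}
We claim that $h$ lies in a minimal solution exactly if there is a solution $S\ni h$ such that $S\setminus\{h\}$ is not a solution. A minimal solution containing $h$ is such a set. Conversely, for such an $S$, the formula $T\land(S\setminus\{h\})$ is satisfiable and so does not entail $M$. Then no subset of $S\setminus\{h\}$ is a solution, and every minimal solution inside $S$ contains $h$.

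Extend the $3$-instance of Theorem~\ref{thm:abdup}~a) as follows. The functions $f$ also forbid $a_1(h)=0$, and they forbid that $a_3$ falsifies a clause or a member of $S\setminus\{h\}$. They mark the manifestations that $a_3$ falsifies. Set $\theta=2$ and apply Proposition~\ref{prop:dp}.
\end{proof}

In contrast to relevance, all three values are now needed.

\begin{theorem}\label{thm:preflow}
$\subseteq$-Relevance is $3$-hard for primal pathwidth. Under the Formula-SETH, it thus has no algorithm with runtime $(3-\eps)^{2^k}n^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\Pi$ be over $K_3$. Take a fresh hypothesis $h$ and append $\Add(o',o)$, $\Mark(o')$ and $\Clear_h(o')$ to $\Pi^*$. Let $S\subseteq H_0$. By~\eqref{eq:sol}, $S\cup\{h\}$ is a solution exactly if $\max(e(S),o(S))=1$, and $S$ is a solution exactly if $\max(e(S),2\otimes o(S))=1$. For $o(S)=0$ the two conditions agree. For $o(S)=1$ the second fails and the first says $e(S)<2$. By~\eqref{eq:guard} and the criterion in the preceding proof, $h$ is $\subseteq$-relevant exactly if $\Pi$ has a safe assignment.
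\end{proof}

\section{Circumscription}

Let $T$ and $F$ be CNF formulas whose variables are partitioned into $P,Q,Z$. A model of $T$ is \emph{minimal} if no model of $T$ agrees with it on $Q$ and makes a strictly smaller subset of $P$ true. The problem \emph{circumscription} asks whether every minimal model of $T$ satisfies $F$. The width of an instance is that of $T\land F$. The problem is $\Pi_2^p$-complete~\cite{EG93}, and its treewidth parameterization is studied in~\cite{GPW,JPRW,LMM}.

\begin{theorem}\label{thm:circup}
Circumscription can be decided in time $2^{O(2^k)}n$ for incidence treewidth $k$, and in time $3^{2^k}2^{O(k)}n$ for primal pathwidth $k$.
\end{theorem}
\begin{proof}
Form a $3$-instance on $T\land F$ with $\theta=2$. The functions $f$ forbid that $a_1$ falsifies a clause of $T$ and mark the clauses of $F$ that it falsifies. The functions $g$ forbid that $b$ falsifies a clause of $T$, differs from $a_1$ on a variable of $Q$, or exceeds $a_1$ on a variable of $P$. They mark the $v\in P$ with $b(v)<a_1(v)$. The instance is positive exactly if some minimal model falsifies $F$. Apply Proposition~\ref{prop:dp}.
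\end{proof}

\begin{theorem}\label{thm:circlow}
Circumscription is $3$-hard for primal pathwidth, even if $F$ is a single clause. Under the Formula-SETH, it thus has no algorithm with runtime $(3-\eps)^{2^k}n^{O(1)}$.
\end{theorem}
\begin{proof}
For $\Pi$ over $K_3$, take $T=T_\Pi$, $F=C_o$, $P=D$, $Q=U$, and $Z$ as in Lemma~\ref{lem:real}. By (R1), every $\xi$ extends to a model falsifying $F$, and every such model makes all of $P$ true. By (R3), such a model is minimal exactly if $\xi$ is safe.
\end{proof}

\section{Minimal Unsatisfiable Subsets}

\emph{MUS membership} asks whether a given clause $C$ of a CNF formula $\phi$ lies in an inclusion-minimal unsatisfiable set of its clauses. The problem is $\Sigma_2^p$-complete~\cite{Lib}. As in~\cite{LMM}, we use that the answer is yes exactly if some satisfiable set of clauses of $\phi$ becomes unsatisfiable when $C$ is added.

\begin{theorem}\label{thm:musup}
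MUS membership can be decided in time $2^{O(2^k)}n$ for incidence treewidth $k$, and in time $2^{2^k}2^{O(k)}n$ for primal pathwidth $k$.
\end{theorem}
\begin{proof}
The satisfiable set may be enlarged to the set of all clauses satisfied by one of its models $a_1$. So take the $2$-instance on $\phi$ with $\theta=1$ and all $f_u$ equal to $1$, in which $g$ forbids that $b$ falsifies $C$ or a clause satisfied by $a_1$. Apply Proposition~\ref{prop:dp}.
\end{proof}

\begin{theorem}\label{thm:muslow}
MUS membership is $2$-hard for primal pathwidth. Under the Formula-SETH, it thus has no algorithm with runtime $(2-\eps)^{2^k}n^{O(1)}$.
\end{theorem}
\begin{proof}
We use complementary unit clauses as in~\cite{Lib}. For $\Pi$ over $K_2$, let $\phi=T_\Pi\land C_o\land\bigwedge_{x\in U}(x\land\neg x)$ and $C=C_o$. Write $T_\xi$ for $T_\Pi$ together with the unit clauses satisfied by $\xi$. By (R1), $T_\xi$ is satisfiable. By (R2), $T_\xi\land C_o$ is unsatisfiable exactly if $\xi$ is safe. Every satisfiable set of clauses of $\phi$ that avoids $C_o$ is contained in some $T_\xi$. So $C_o$ lies in a MUS exactly if there is a safe assignment.
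\end{proof}

\section{Conclusion}

Reasoning problems that share the bound $2^{2^{O(k)}}$ separate once the base is measured. Under the Formula-SETH and for primal pathwidth, relevance has optimal base $2$, while $\subseteq$-relevance and circumscription have optimal base $3$. So a preference for minimal explanations adds no level to the tower, but it does change the base.

Two questions remain open. First, we know the exponents for treewidth only up to constant factors. Theorem~\ref{thm:abdlow} shows, under the Formula-SETH, that the bases need not agree with those for pathwidth. Second, the degree of the polynomial in Theorem~\ref{thm:abdup}~b) grows as the base approaches $2$. We do not know whether a base close to $2$ is compatible with linear time.

\appendix

\section{Bounded Treewidth $r$-QBF}

An $r$-QBF has alternating quantifier blocks $X_1,\dots,X_r$, of which the innermost block $X_r$ is existential, and a CNF matrix. Let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. Chen's algorithm~\cite{Chen,LMM} takes time $\exp_r(O(k))n$ for primal treewidth $k$. Fichte, Hecher and Pfandler~\cite{FHP} exclude $\exp_r(o(k))n^{O(1)}$ under ETH. We follow the outline of both proofs with sharper tools. Put
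\[
s_k=\binom{2^k}{2^{k-1}}=\Theta\big(2^{2^k-k/2}\big).
\]

\begin{theorem}\label{thm:rqbf}
Fix $r\ge3$.
\begin{itemize}
\item[a)] $r$-QBF can be decided in time $\exp_{r-2}(O(s_k))n$ for primal pathwidth $k$. For primal treewidth $k$, the same bound holds if $r\ge4$, and $2^{O(ks_k)}n$ holds if $r=3$. All these bounds are $O(\exp_r(k)\,n)$.
\item[b)] Under the Pathwidth-ETH, no algorithm has runtime $\exp_{r-2}(o(s_{k-1}))n^{O(1)}$, even for primal pathwidth $k$. In particular, none has runtime $\exp_r(k-1-\eps)n^{O(1)}$ for any $\eps>0$.
\item[c)] An algorithm with runtime $\exp_{r-2}(o(s_k))n^{O(1)}$ for primal pathwidth $k$ would decide 3SAT in time $2^{o(w)}n^{O(1)}$ whenever the width $w$ of the given path decomposition lies in a certain infinite set.
\end{itemize}
\end{theorem}

Part c) matches a) for pathwidth. To read it as a lower bound, one has to assume hardness at all large widths, which is stronger than the Pathwidth-ETH.

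\begin{proof}
a) A \emph{summary} on a variable set $B$ is a rooted tree with all leaves at depth $r-1$. Each node at depth $i\ge1$ is labeled by an assignment to $B\cap X_i$, and each leaf also carries a set of assignments to $B\cap X_r$. The \emph{full summary} of a subformula is its game tree for the first $r-1$ blocks, with the labels restricted to $B$. A leaf carries those assignments that, together with the moves leading to it, extend to a model of the subformula.

Four operations compute full summaries along a decomposition. Adding a variable to $B$ duplicates the subtrees at its depth, or the elements of the leaf sets. Adding a clause on $B$ filters each leaf set according to the labels on its branch. Forgetting a variable erases it from all labels and leaf sets. The \emph{product}, for two subformulas that share only $B$, recursively pairs children with equal labels and intersects the leaf sets.

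For nodes of equal depth and label, define $s\preceq t$ recursively. For leaves it means inclusion of their sets. If the next block is existential, every child of $s$ must be $\preceq$ some child of $t$. If it is universal, every child of $t$ must be $\succeq$ some child of $s$. By induction on the height, all four operations preserve $\preceq$: related children have equal labels, so they are duplicated, filtered, relabeled and paired alike. For $B=\emptyset$, the relation $\preceq$ implies the same order between the values of the games. So we may at any time replace a summary by one related to it in both directions.

We \emph{prune} as follows. Repeatedly delete a leaf whose set contains that of an equally labeled sibling, which is allowed because $X_{r-1}$ is universal. Then delete duplicate sibling subtrees bottom-up.

Let $|B|\le k$. A pruned subtree rooted at depth $r-2$ is given by its label and one antichain of subsets of $\{0,1\}^{B\cap X_r}$ for each leaf label. If $|B\cap X_r|=k$, all labels are empty. There are then at most $3^{s_k}$ such subtrees, since the subsets of an $N$-element set form at most $3^{\binom N{\lfloor N/2\rfloor}}$ antichains~\cite{Han}. Otherwise the logarithm of their number is at most $k+2^k2^{2^{k-1}}=O(s_k)$. If there are $y$ possible subtrees at one depth, there are at most $2^{k+y}$ at the depth above. Hence a pruned summary has size at most $\Sigma=\exp_{r-2}(O(s_k))$. Following Lemma~\ref{lem:rounds} and pruning after each round takes time $\poly(\Sigma)n$.

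For treewidth, take a rooted decomposition in which no bag contains a neighboring bag. At a bag $B$, the summary passed up by each child is on a subset of $B\setminus\{v\}$ for some $v\in B$. Group the children by such a $v$. Within each group, form the product on $B\setminus\{v\}$, pruning after every factor. Then form the product of the at most $k+1$ results on $B$, add the clauses, forget the variables outside the parent bag, and prune. The total time is $\Sigma^{O(k)}n$, which gives the stated bounds.

b) and c) Let $\phi$ be the matrix of a $j$-QBF. By Lemma~\ref{lem:sim} with $c=2$ and by (R2), $\phi$ is equivalent to $\exists Y\neg\exists Z\,(T_\Pi\land C_o)$, where $Y$ consists of the new choice variables. Merge $Y$ into the innermost block and negate. This gives a $(j+1)$-QBF with matrix $T_\Pi\land C_o$ and the opposite truth value.

With the antichain $\{01,10\}$, this step takes polynomial time and turns bag size $w$ into $\log w+O(1)$. Apply it $r-2$ times to a 3SAT instance of large width $w$. We obtain an $(r-1)$-QBF with bag size $\kappa$, where $2^\kappa=O(\log^{(r-3)}w)$ and $\log^{(i)}$ is the $i$-fold logarithm.

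Apply the step once more, now with $m=1$, $\ell=2^k-2-\gamma$, and $2^\kappa$ words from the middle layer of $\{0,1\}^\ell$. This layer has at least $2^{-\gamma-2}s_k$ words. So there is a constant $\delta>0$ such that the step is possible whenever $w\le w_k:=\lfloor\exp_{r-3}(\delta s_k)\rfloor$. Take the least such $k$. Then $2^k=O(\log w)$, so the whole reduction runs in polynomial time, and it produces an $r$-QBF of primal pathwidth at most $k$.

Since $w>w_{k-1}$, we have $\exp_{r-2}(o(s_{k-1}))=2^{o(w)}$. Together with $\exp_2(k-1-\eps)=o(s_{k-1})$, this proves b). For the widths $w=w_k$ we even have $\exp_{r-2}(o(s_k))=2^{o(w)}$, which proves c).
\end{proof}

\end{document}
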